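\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\def\X{{\mathcal X}}
\def\Y{{\mathcal Y}}
\def\H{{\mathcal H}}
\def\D{{\mathcal D}}
\newcommand{\dn}{d_{N}}
\newcommand{\ds}{d_{DS}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\title{Multiclass Learning with Hints:\\ The Price of $k$ Labels Is at Most $\log\log k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the sample complexity of multiclass learning depends on the number of labels. For a class of Natarajan dimension $d$ over $k$ labels, the classical upper bound is proportional to $d\log k$, and proper learners cannot avoid the logarithm. We reduce the dependence on $k$ exponentially: $O((d\log\log k+\log(1/\delta))/\epsilon)$ examples always suffice. The reason is an inequality between the two main multiclass dimensions, $\ds\le 8d+2d\ln\log_2 k$.

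The result comes from asking how quickly a hint, that is, a list of candidate labels, can be shortened. We show that a hint of size $k$ can be replaced by one of size $\sqrt k$, at a loss of $\epsilon$ in coverage, using $O(d/\epsilon)$ examples. As applications we obtain bounds for weak learning and list learning, some of which hold over infinite label spaces.
\end{abstract}

\section{Introduction}

A basic question about multiclass classification is how much harder it is than the binary problems it contains. The hardest of these binary problems is measured by the Natarajan dimension $d$. This is the largest VC dimension one can get by allowing only two labels at each point. Every learner needs $\Omega(d)$ examples, and for constant accuracy $O(d\log k)$ examples suffice when there are $k$ labels \cite{Nat89,BCHL95}.

The factor $\log k$ is more than thirty years old. It is necessary for empirical risk minimization, and indeed for every proper learner \cite{DSBS15,DS14}. Daniely, Sabato, Ben-David and Shalev-Shwartz \cite{DSBS15} conjectured that the best learner needs no dependence on $k$. This was refuted by Brukhim, Carmon, Dinur, Moran and Yehudayoff \cite{BCDMY22}, with classes that have an enormous number of labels. Their examples leave open whether the logarithm is the true price. We show that it is not.

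\paragraph{Shortening a hint.}
Our starting point is the boosting framework of Brukhim, Daniely, Mansour and Moran \cite{BDMM23}. There a learner receives a \emph{hint}, a list of $k$ candidate labels for each input. Their algorithm works recursively, and removes one candidate per round. This suggests measuring the cost of learning by the number of examples needed to shorten a hint.

We find that long hints are very cheap to shorten. With a number of examples proportional to $d$, the size of the hint drops from $k$ to $\sqrt k$. The same class of hypotheses restricted to the new hint still has Natarajan dimension at most $d$, so the step can be repeated. After about $\log\log k$ steps a single label remains.

\paragraph{Recursion inside a pseudo-cube.}
Running these steps one after another would add up their errors. We avoid this by moving the recursion from the algorithm to the analysis. The obstructions to multiclass learning are finite classes called pseudo-cubes \cite{DS14}, and revealing one label of a pseudo-cube leaves a smaller pseudo-cube. The classical bound follows by applying Natarajan's counting lemma once. We apply it again after every revealed label, using only the labels that are still possible. Each revealed label then removes a fixed \emph{fraction} of the remaining entropy, where the classical argument accounts for one bit.

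\subsection{Main result}

We make three contributions.
\begin{enumerate}
\item \textbf{Dependence on the number of labels.} We replace $\log k$ by $\log\log k$ in the sample complexity of multiclass learning (Theorem~\ref{thm:main}). More generally, we bound the cost of shortening any hint to any smaller size (Theorems~\ref{thm:cube} and~\ref{thm:hint}).
\item \textbf{Applications: weak and list learning.} The role of $k$ can be played by the list size of any list learner, or by the inverse accuracy of any weak learner (Theorem~\ref{thm:listtostrong} and Corollary~\ref{cor:weak}). These bounds hold for infinite label spaces. We also extend the inequality to the list version of the Natarajan dimension (Theorem~\ref{thm:listnat}).
\item \textbf{An explicit lower bound.} We give a short quantitative version of the construction behind \cite{BCDMY22}. It shows that a factor $\log^*k$ is necessary (Theorem~\ref{thm:lower}).
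\end{enumerate}
The two bounds do not match, and we do not determine the rate between $\log^*k$ and $\log\log k$. All results concern sample complexity; we make no claim about running time.

We now give the definitions. Throughout, $\H\subseteq\Y^\X$ is a nonempty class, $\X$ and $\Y$ are countable, and $\log$ is to base $2$. A \emph{line} of $F\subseteq\Y^n$ in direction $i$ is a maximal nonempty set of words of $F$ that agree outside coordinate $i$.

\begin{definition}[Natarajan dimension \cite{Nat89,CP23}]
The $\ell$-Natarajan dimension $\dn^\ell(\H)$ is the largest $n$ for which there are $S\in\X^n$ and sets $A_1,\dots,A_n\subseteq\Y$ of size $\ell+1$ with $A_1\times\dots\times A_n\subseteq\H|_S$. We write $\dn=\dn^1$.
\end{definition}

\begin{definition}[DS dimension \cite{DS14,CP23}]
A finite nonempty $F\subseteq\Y^n$ is an \emph{$\ell$-pseudo-cube} of dimension $n$ if every line of $F$, in every direction, has at least $\ell+1$ words. The $\ell$-DS dimension $\ds^\ell(\H)$ is the largest $n$ for which some $\H|_S$, $S\in\X^n$, contains an $\ell$-pseudo-cube. We write $\ds=\ds^1$.
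\end{definition}

\begin{theorem}[\textbf{The price of $k$ labels}]\label{thm:main}
Let $|\Y|=k\ge4$ and $\dn(\H)=d<\infty$. Then
\[
\ds(\H)\le 8d+2d\ln\log k .
\]
Consequently, $\H$ is PAC learnable in the realizable setting with sample complexity
\[
O\!\left(\frac{d\log\log k+\log(1/\delta)}{\epsilon}\right).
\]
\end{theorem}

\subsection{Related work}

The classical upper bounds go through uniform convergence, using the growth function or the graph dimension \cite{Nat89,HL95,BCHL95,DSBS15}. This route cannot give Theorem~\ref{thm:main}. There are classes with $\dn=1$ on which every proper learner needs $\Omega(\log k)$ examples \cite{DS14}.

A second line of work analyzes the one-inclusion algorithm \cite{HLW94,RBR09,DS14,ACSZ23}. The DS dimension characterizes learnability \cite{BCDMY22}, and its list version characterizes list learnability \cite{CP23}. Recently Pabbaraju \cite{Pab26}, building on Hanneke, Meng, Moran and Shaeiri \cite{HMMS26}, proved that the sample complexity is linear in $\ds$. We use this theorem to pass from pseudo-cubes to learners. It does not say how large $\ds$ can be in terms of $\dn$ and $k$. The best earlier bound we know of is $\ds=O(\dn\log k)$.

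Reducing the label space to a list, and then learning inside the list, is the strategy of \cite{BCDMY22,CP23,CEH25}. The second stage in these works costs a factor logarithmic in the size of the list. The idea of shortening the list recursively is taken from \cite{BDMM23}.

The closest precedent for our bound is in commutative algebra. Constantinescu, Kahle and Varbaro \cite{CKV19} prove a doubly logarithmic bound on the regularity of Cohen--Macaulay flag complexes with no induced squares. This is analogous to the case $\dn=1$, which we treat as a warmup. Our contribution is a bound that is linear in $\dn$ for every value of $\dn$. The lower bound follows the group constructions of Januszkiewicz and \'Swi\k{a}tkowski \cite{JS03} and Arzhantseva et al.\ \cite{ABJ09}, and their translation to learning in \cite{BCDMY22}. We claim no new idea there beyond keeping track of sizes.

\section{Warmup: classes without squares}\label{sec:warmup}

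Suppose that $\dn(F)\le1$. For two coordinates $i\ne j$, draw the bipartite graph whose edges are the pairs $(f(i),f(j))$ with $f\in F$. The assumption says that none of these graphs has a cycle of length four. This already forces the number of labels to grow very quickly with the dimension.

\begin{lemma}[One more dimension squares the label set]\label{lem:sylvester}
Let $a_1=2$ and $a_n=a_{n-1}^2-a_{n-1}+1$. If $F$ is a $1$-pseudo-cube of dimension $n$ with $\dn(F)\le1$, then every coordinate of $F$ takes at least $a_n$ values.
\end{lemma}

\begin{proof}
The case $n=1$ is the definition. For $n\ge2$, consider the graph of two coordinates $i,j$. Fixing the label of either coordinate leaves a pseudo-cube of dimension $n-1$. By induction, every vertex therefore has degree at least $a_{n-1}$. Since there is no four-cycle, the paths of length two from a vertex have distinct endpoints. Each side thus has at least $1+a_{n-1}(a_{n-1}-1)$ vertices.
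\end{proof}

The sequence begins $2,3,7,43,1807,3263443$. For instance, a class with a million labels and $\dn=1$ has $\ds\le5$.

For general $d$ one might look at $d+1$ coordinates at a time, and use the bound of Erd\H{o}s \cite{Erd64} for hypergraphs without boxes. That bound saves only $2^{-d}$ in the exponent, which is too little to give a result linear in $d$. We instead count on all coordinates at once, with the following known lemma. A proof is included in Appendix~\ref{app:count}.

\begin{lemma}[Counting lemma \cite{Nat89,HL95,DSS15,CP23}]\label{lem:count}
Let $j\ge d\ge1$ and $\kappa>\ell\ge1$. Suppose that every coordinate of $F\subseteq\Y^j$ takes at most $\kappa$ values, and that $\dn^\ell(F)\le d$. Then
\[
|F|\le \ell^{\,j}\left(\frac{ej}{d}\right)^{d}\binom{\kappa}{\ell+1}^{d}.
\]
\end{lemma}

We read the lemma backwards. For $\ell=1$, and ignoring the factor $(ej/d)^d$, it says that some coordinate takes at least $|F|^{1/(2d)}$ values. Fixing the rarest of them leaves at most $|F|^{1-1/(2d)}$ words. Section~\ref{sec:proof} iterates this observation and accounts for the ignored factor.

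\section{Multiclass learning results}\label{sec:results}

For integers $k>\ell\ge1$ and $d\ge0$, define
\[
\Delta(d,k,\ell)=8d+2d\ln\frac{\ln k}{\ln(\ell+1)} .
\]
Our main combinatorial statement allows a different set of labels at each coordinate. This is what makes it applicable to hints.

\begin{theorem}[Pseudo-cubes need many labels]\label{thm:cube}
Let $F$ be an $\ell$-pseudo-cube of dimension $n$ with $\dn(F)\le d$, in which every coordinate takes at most $k$ values. Then $n\le\Delta(d,k,\ell)$.
\end{theorem}

The proof is in Section~\ref{sec:proof}. When $\ell+1\ge k^c$ for a constant $c>0$ the bound is $O(d)$, and the class $[k]^d$ shows that this is tight.

We convert the theorem into learning guarantees with the following result.

\begin{fact}[Pabbaraju \cite{Pab26}]\label{fact:pab}
\begin{enumerate}
\item[(a)] For every finite $F\subseteq\Y^n$, one can select at most $\ell$ words in each line, so that every word is unselected in at most $\ds^\ell(F)$ of its $n$ lines.
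\item[(b)] Every class has realizable PAC sample complexity $O((\ds(\H)+\log(1/\delta))/\epsilon)$.
\end{enumerate}
\end{fact}

Part (a) extends to infinite $F$ by compactness, since its requirements can be written as constraints that each involve finitely many selections. Theorem~\ref{thm:main} follows from Theorem~\ref{thm:cube} with $\ell=1$, together with part (b).

A \emph{hint of size $k$} is a map $\mu$ that assigns to each $x\in\X$ a set of at most $k$ labels. Algorithm~\ref{alg:shorten} shortens a hint. It is the one-inclusion list algorithm of \cite{CP23}, applied to the hypotheses that respect the hint.

\begin{algorithm}[H]
\caption{Shortening a hint}\label{alg:shorten}
\begin{flushleft}
{\bf Given:} A realizable sample $S$, a hint $\mu$, a target size $\ell$, and a point $x$.\\
{\bf Output:} A list $\mu_S(x)$ of at most $\ell$ labels.
\end{flushleft}
\begin{algorithmic}[1]
\STATE Discard the examples $(x',y')\in S$ with $y'\notin\mu(x')$.
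\STATE If $x$ occurs in a remaining example, output its label and stop.
\STATE Let $U$ be the set consisting of $x$ and the remaining inputs, and let
\[
F=\{h|_U:\ h\in\H,\ h(u)\in\mu(u)\text{ for all }u\in U\}.
\]
\STATE Take a selection for $F$ as in Fact~\ref{fact:pab}(a), depending only on $U$ and $F$.
\STATE Consider the line in direction $x$ that agrees with the remaining examples. Output the labels that its selected words give to $x$, or the empty list if there is no such line.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Shortening a hint]\label{thm:hint}
Let $\dn(\H)\le d$, let $\mu$ be a hint of size $k>\ell$, and let $\D$ be an $\H$-realizable distribution. Then Algorithm~\ref{alg:shorten} satisfies
\[
\Pr_{S\sim\D^m,\ (x,y)\sim\D}\big[y\in\mu(x)\text{ and }y\notin\mu_S(x)\big]\le\frac{\Delta(d,k,\ell)}{m+1}.
\]
\end{theorem}

\begin{proof}
Fix $m+1$ examples labeled by some $h\in\H$. Call an example \emph{covered} if its label lies in its hint. Whichever covered example serves as the test example, the sets $U$ and $F$ of Step 3 are the same, and $h|_U\in F$. The algorithm misses the label of this example only if its input occurs once, and $h|_U$ is unselected in the corresponding direction. This happens for at most $\ds^\ell(F)$ of the examples.

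Every pseudo-cube inside a projection of $F$ has Natarajan dimension at most $d$, and at most $k$ labels per coordinate. By Theorem~\ref{thm:cube}, $\ds^\ell(F)\le\Delta(d,k,\ell)$. The claim follows because the $m+1$ examples are exchangeable.
\end{proof}

The theorem makes no assumption on $|\Y|$ or on the quality of the hint. For $\ell=\lfloor\sqrt k\rfloor$ the loss in coverage is at most $10d/(m+1)$. For $\ell=1$, a correct hint of size $k\ge4$ yields expected accuracy $0.99$ from $O(d\log\log k)$ examples.

Some dependence on $k$ must remain, as the next theorem shows. It is proved in Appendix~\ref{app:lower}.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $C$ with the following property. For all $d\ge1$ and $k>\ell\ge1$, some class with at most $k$ labels has $\dn\le d$ and $\ds^\ell\ge d\,(\log^*k-\log^*\ell-C)$.
\end{theorem}

\paragraph{Other losses.}
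Theorem~\ref{thm:main} is special to the zero-one loss. Consider $n$ points, and let the label of point $i$ be a bit $b_i$ together with bits $w_{ij}$ for $j\ne i$. There are $k=2^n$ labels. Let the class consist of the solutions of $w_{ij}+w_{ji}=b_ib_j$ over $\mathbb F_2$, and charge the learner only for errors in $b_i$. No two points can be shattered by label pairs that both differ in the charged bit, because summing the equation over the four patterns gives $0=1$. However, under a uniformly random solution, $b_i$ is unbiased given all other labels. So the analogue of the Natarajan dimension is $1$, and yet $\Omega(\log k)$ examples are needed.

\section{Applications to weak and list learning}\label{sec:app}

We first describe how quickly a learner can move away from random guessing.

\begin{corollary}[Weak learning curve]
Let $|\Y|=k\ge2$ and $\dn(\H)=d\ge1$. For $m>16d$ there is a randomized learner that uses $m$ examples and, on every realizable distribution, has expected accuracy at least
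\[
\tfrac12\,k^{-\eta},\qquad\text{where }\eta=e^{4-m/(4d)}.
\]
\end{corollary}

\begin{proof}
Let $\ell=\lfloor k^\eta\rfloor<k$. Then $\Delta(d,k,\ell)\le8d+2d\ln(1/\eta)=m/2$. Apply Theorem~\ref{thm:hint} with $\mu\equiv\Y$, and predict a uniformly random member of the resulting list.
\end{proof}

\subsection{Infinite label spaces}

When $\Y$ is infinite, the first hint can be supplied by a list learner.

\begin{theorem}[List $\Rightarrow$ strong learning]\label{thm:listtostrong}
Let $\dn(\H)=d$ and $k>\ell\ge1$. There is an $\ell$-list learner whose expected error on $m$ realizable examples is at most
\[
\frac{2\big(\ds^k(\H)+\Delta(d,k,\ell)\big)}{m+1}.
\]
Moreover, $\ds(\H)\le16\big(\ds^k(\H)+\Delta(d,k,1)\big)$ for every $k\ge2$.
\end{theorem}

Thus the DS dimension can greatly exceed the Natarajan dimension only if very long lists are hard to learn as well. Weak learnability and list learnability are equivalent \cite{BDMM23}, so a weak learner can play the same role. It is given no hint, and its accuracy may be far below $1/2$.

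\begin{corollary}[Weak $\Rightarrow$ strong learning]\label{cor:weak}
Suppose that some learner uses $m_0$ examples and has expected accuracy at least $\gamma>0$ on every $\H$-realizable distribution. Then $\H$ has realizable PAC sample complexity
\[
O\!\left(\frac{m_0/\gamma+\dn(\H)\log\log(4/\gamma)+\log(1/\delta)}{\epsilon}\right).
\]
\end{corollary}

\subsection{The list Natarajan dimension}

A class over finitely many labels can be $\ell$-list learnable even when $\dn=\infty$. The relevant parameter is then $\dn^\ell$ \cite{CP23}. The dependence on the number of labels is again at most doubly logarithmic.

\begin{theorem}[List learning with $k$ labels]\label{thm:listnat}
Let $|\Y|=k>\ell\ge1$, let $d=\dn^\ell(\H)<\infty$, and put $b=\lceil2\ell\log(2\ell)\rceil$. Then
\[
\ds^\ell(\H)\le 9db+2db\ln(\ell\log k).
\]
There is an $\ell$-list learner whose expected error on $m$ realizable examples is at most this bound divided by $m+1$.
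\end{theorem}

The last three results are proved in Appendix~\ref{app:apps}.

\section{Bounding pseudo-cubes via repeated counting}\label{sec:proof}

This section proves Theorem~\ref{thm:cube}. We first reveal the coordinates one at a time, always choosing a coordinate with as many labels as possible.

\begin{lemma}[Greedy chain]\label{lem:chain}
Let $F$ be an $\ell$-pseudo-cube of dimension $n$. There is a sequence $F=F_n,F_{n-1},\dots,F_0$ in which each $F_{j-1}$ is obtained from $F_j$ by fixing the label of one coordinate and deleting that coordinate, such that the following holds. If $k_j$ is the largest number of values taken by a coordinate of $F_j$, then for $1\le j\le n$,
\[
k_j\ge\ell+1\qquad\text{and}\qquad |F_j|\ge k_j\,|F_{j-1}|\ge(\ell+1)^j .
\]
Moreover, $\dn^r(F_j)\le\dn^r(F)$ for all $j$ and $r$.
\end{lemma}

\begin{proof}
Suppose that $F_j$ is an $\ell$-pseudo-cube of dimension $j\ge1$. Any of its lines shows that $k_j\ge\ell+1$. Choose a coordinate that takes $k_j$ values, and choose the value $y$ that it takes least often. Keep the words with label $y$ there, and delete the coordinate. The result $F_{j-1}$ is nonempty and has at most $|F_j|/k_j$ words.

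A line in any other direction is either kept entirely or discarded entirely. Hence $F_{j-1}$ is again an $\ell$-pseudo-cube. The process ends with $|F_0|=1$. Finally, passing to a subclass or deleting a coordinate cannot increase $\dn^r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
If $d=0$ then $n=0$. If $n<8d$ there is nothing to prove, since $k\ge\ell+1$. So assume $d\ge1$ and $n\ge8d$. Take the chain of Lemma~\ref{lem:chain}, and define the potential
\[
u_j=\ln|F_j|-\frac j4-\frac{5d}4 .
\]

First, we bound the potential by the number of labels that remain. Let $j\ge d$. Since $\dn(F_j)\le d$, Lemma~\ref{lem:count} with list size $1$ and $\kappa=k_j$ gives
\[
\ln|F_j|\le d\ln\frac{ej}{d}+d\ln\frac{k_j^2}{2}=2d\ln k_j+d\ln2+d\ln\frac{ej}{4d}.
\]
The last term is at most $j/4$, because $\ln(ez)\le z$ for $z>0$. As $\ln2-\frac54\le-\frac12$, we obtain
\begin{equation}\label{eq:upper}
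u_j\le2d\left(\ln k_j-\frac14\right).
\end{equation}

Next, we show that the potential grows geometrically. By Lemma~\ref{lem:chain} and Equation~\eqref{eq:upper},
\[
u_j-u_{j-1}\ge\ln k_j-\frac14\ge\frac{u_j}{2d}.
\]
Therefore, whenever $j\ge d$ and $u_{j-1}>0$,
\begin{equation}\label{eq:growth}
u_j\ge\frac{u_{j-1}}{1-1/(2d)}\ge e^{1/(2d)}\,u_{j-1}.
\end{equation}

It remains to start the recursion. Lemma~\ref{lem:chain} gives $|F_{8d}|\ge(\ell+1)^{8d}$. Since $6\ln2>13/4$,
\begin{equation}\label{eq:start}
u_{8d}\ge8d\ln(\ell+1)-\frac{13d}{4}\ge2d\ln(\ell+1)>0 .
\end{equation}
Combining Equations~\eqref{eq:upper}, \eqref{eq:growth} and~\eqref{eq:start}, and using $k_n\le k$,
\[
2d\ln k\ \ge\ u_n\ \ge\ e^{(n-8d)/(2d)}\cdot2d\ln(\ell+1).
\]
Taking logarithms gives $n\le\Delta(d,k,\ell)$.
\end{proof}

\appendix

\section{Missing proofs of Section~\ref{sec:warmup}}\label{app:count}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
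Put $B=\binom{\kappa}{\ell+1}\ge1$. We show by induction on $j$, for all $j,d\ge0$, that
\begin{equation}\label{eq:sauer}
|F|\le\sum_{i=0}^{d}\binom ji\ell^{\,j-i}B^i .
\end{equation}
This is clear for $j=0$. For $j\ge1$, let $F'$ be the projection of $F$ to the first $j-1$ coordinates. For a set $A$ of $\ell+1$ labels of the last coordinate, let $F_A\subseteq F'$ consist of the words that can be extended by every label in $A$. Every integer $t\ge0$ satisfies $t\le\ell+\binom{t}{\ell+1}$. Applying this to the number of extensions of each word of $F'$ gives
\[
|F|\le\ell\,|F'|+\sum_A|F_A| .
\]
There are at most $B$ sets $A$. We have $\dn^\ell(F')\le d$, and each nonempty $F_A$ has $\dn^\ell(F_A)\le d-1$. In particular, all $F_A$ are empty when $d=0$. Induction and Pascal's rule give Equation~\eqref{eq:sauer}. The lemma follows from $\sum_{i\le d}\binom ji\le(ej/d)^d$, which holds for $j\ge d\ge1$.
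\end{proof}

\section{Missing proofs of Section~\ref{sec:app}}\label{app:apps}

We use the standard lower bound for pseudo-cubes \cite{DS14,CP23}.

\begin{lemma}\label{lem:nfl}
Suppose that some $\H|_S$ contains a $k$-pseudo-cube of dimension $n\ge1$. For every learner that uses $m\le n$ examples, there is a realizable distribution on which its expected accuracy is at most
\[
\frac mn+\left(1-\frac mn\right)\frac1{k+1}.
\]
\end{lemma}

\begin{proof}
Draw the target uniformly from the pseudo-cube, and the inputs uniformly from $S$. The test input is absent from the sample with probability at least $1-m/n$. In that case, condition on the labels of all other points of $S$. The target is then uniform on a line, so its label at the test input is uniform on at least $k+1$ values. Some fixed target is at least as hard as the average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:listtostrong}]
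We may assume that both dimensions in the bound are finite. Split the sample into parts of sizes $m_1=\lfloor m/2\rfloor$ and $m_2=\lceil m/2\rceil$. Run Algorithm~\ref{alg:shorten} on the first part, with the trivial hint $\Y$ and target size $k$. The first paragraph of the proof of Theorem~\ref{thm:hint} shows that the resulting hint $\mu$ misses the true label with probability at most $\ds^k(\H)/(m_1+1)$.

Now condition on $\mu$, and shorten it to size $\ell$ using the second part. By Theorem~\ref{thm:hint}, this adds at most $\Delta(d,k,\ell)/(m_2+1)$ to the error. Both denominators are at least $(m+1)/2$, which proves the first claim.

For the second claim, take a $1$-pseudo-cube of dimension $n\ge1$ in some $\H|_S$. Apply the first claim with $\ell=1$ and $m=\lfloor n/2\rfloor$. By Lemma~\ref{lem:nfl}, the error is at least $1/4$ on some realizable distribution. Hence $n/2\le m+1\le8\big(\ds^k(\H)+\Delta(d,k,1)\big)$.
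\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
Let $k=\lceil2/\gamma\rceil$. If there is a $k$-pseudo-cube of dimension $n>m_0$, then Lemma~\ref{lem:nfl} gives $\gamma\le m_0/n+\gamma/2$. Hence $\ds^k(\H)\le2m_0/\gamma$. Now apply the second claim of Theorem~\ref{thm:listtostrong} and Fact~\ref{fact:pab}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:listnat}]
We first check that for every integer $\kappa\ge\ell+1$, with $\lambda=\ln(\kappa/\ell)$,
\begin{equation}\label{eq:binom}
\ln\binom{\kappa}{\ell+1}\le b\lambda .
\end{equation}
Suppose that $\kappa\le2\ell$. Then $\kappa-\ell\le2\ell\lambda$, because $\ln(1+z)\ge z/2$ on $[0,1]$. The left side of Equation~\eqref{eq:binom} is at most $(\kappa-\ell)\ln\kappa\le2\ell\lambda\ln(2\ell)$, as required. Suppose instead that $\kappa>2\ell$. Then $\lambda\ge\ln2$, so $\ln\kappa=\lambda+\ln\ell\le\lambda\log(2\ell)$. The left side is at most $(\ell+1)\ln\kappa\le2\ell\lambda\log(2\ell)$, as required.

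Let $F$ be an $\ell$-pseudo-cube of dimension $n$ in some $\H|_S$. We may assume $d\ge1$ and $n\ge9db$. Take the chain of Lemma~\ref{lem:chain}, and put
\[
v_j=\ln\big(|F_j|/\ell^j\big),\qquad\lambda_j=\ln(k_j/\ell).
\]
Then $v_j-v_{j-1}\ge\lambda_j$, and $v_j\ge j\ln(1+1/\ell)\ge j/(2\ell)$. For $j\ge9db$ we have $j/d\ge8\ell\ln(8\ell)$, and so
\[
d\ln\frac{ej}{d}\le d\ln(8\ell)+\frac{j}{8\ell}\le\frac{j}{4\ell}\le\frac{v_j}{2}.
\]
Lemma~\ref{lem:count} and Equation~\eqref{eq:binom} now give $v_j\le v_j/2+db\lambda_j$. That is, $\lambda_j\ge v_j/(2db)$. As in Equation~\eqref{eq:growth}, it follows that $v_j\ge e^{1/(2db)}v_{j-1}$ for $j>9db$. Therefore
\[
\ln k\ge\lambda_n\ge\frac{v_n}{2db}\ge\frac{9}{4\ell}\,e^{(n-9db)/(2db)},
\]
which implies the bound on $n$. The learner is Algorithm~\ref{alg:shorten} with the trivial hint, analyzed as in the first paragraph of the proof of Theorem~\ref{thm:hint}.
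\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Following \cite{BCDMY22}, the hypotheses will be the elements of a finite group, and the labels will be cosets. We build the group from retractions, in the manner of \cite{JS03,ABJ09}, in a form that makes its order easy to bound.

Let $q=\ell+1$. For $T\subseteq[n]$, let $\Gamma_T$ be the free product of cyclic groups $\langle x_i\rangle$ of order $q$, over $i\in T$. For $S\subseteq T$, let $\pi_S:\Gamma_T\to\Gamma_S$ delete the generators outside $S$. We write $S+i$ for $S\cup\{i\}$, and $S-i$ for $S\setminus\{i\}$.

\begin{lemma}\label{lem:groups}
There are finite quotients $G_T=\Gamma_T/N_T$ with the following properties.
\begin{enumerate}
\item[(i)] For $S\subseteq T$ we have $\pi_S(N_T)\subseteq N_S\subseteq N_T$.
\item[(ii)] Let $T=S+i+j$ with distinct $i,j\notin S$. If $a,a'\in G_{S+i}$ and $b,b'\in G_{S+j}$ satisfy $aba'b'=1$ in $G_T$, then $a\in G_S$ or $b'\in G_S$.
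\item[(iii)] The numbers $L_t=\max_{|T|=t}|G_T|$ satisfy $L_1=q$ and $L_t\le2^{L_{t-1}^6}$.
\end{enumerate}
\end{lemma}

Property (i) says that $G_S$ is a subgroup of $G_T$, and that $\pi_S$ induces a retraction onto it. In particular, $G_A\cap G_B=G_{A\cap B}$ for $A,B\subseteq T$.

\begin{proof}
We use induction on $|T|$, with $N_T=\{1\}$ for $|T|\le1$. For each ordered pair of distinct $i,j\in T$, put $S=T-i-j$. Let $\Gamma_T$ act on the right on $\Omega_{T,i,j}=G_{S+i}\times G_{S+j}$ by
\[
(g,h)x_r=(gx_r,hx_r)\ \ (r\in S),\qquad
(g,h)x_i=(gx_i,h),\qquad
(g,h)x_j=\begin{cases}(g,hx_j)&g\in G_S,\\(g,h)&g\notin G_S.\end{cases}
\]
Each generator acts as a permutation of order dividing $q$, so the action is well defined. Let $N_T$ consist of the elements that act trivially on every $\Omega_{T,i,j}$.

\emph{Property (i).} On the first coordinate, $w$ acts as $\pi_{T-j}(w)$. Hence $\pi_{T-j}(N_T)\subseteq N_{T-j}$ for every $j$, and the first inclusion follows by induction. For the second, it suffices to show that each $w\in N_{T-r}$, $r\in T$, fixes every $(g,h)\in\Omega_{T,i,j}$. By induction, every image $\pi_A(w)$ with $A\subseteq T-r$ is trivial in $G_A$.

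If $r\in\{i,j\}$, then the truth of ``$g\in G_S$'' does not change while $w$ is read. So $w$ acts on each coordinate as one of its images $\pi_A(w)$, and fixes $(g,h)$.

If $r\in S$, put $S'=S-r$. While $w$ is read, the first coordinate stays in $gG_{S'+i}$. If this coset misses $G_S$, then $x_j$ never acts, and we conclude as before. Otherwise, write $g=g_0g'$ with $g_0\in G_S$ and $g'\in G_{S'+i}$. For $u\in G_{S'+i}$, we have $g_0u\in G_S$ if and only if $u\in G_{S'}$. Therefore the map
\[
\Omega_{T-r,i,j}\to\Omega_{T,i,j},\qquad(u,v)\mapsto(g_0u,hv),
\]
commutes with the action of $\Gamma_{T-r}$. It sends $(g',1)$, which $w$ fixes, to $(g,h)$.

\emph{Property (ii).} Represent $a,a'$ by words in $\Gamma_{S+i}$ and $b,b'$ by words in $\Gamma_{S+j}$. Apply $aba'b'$ to $(1,1)\in\Omega_{T,i,j}$, and suppose that $a\notin G_S$. While $b$ is read, the first coordinate lies in $aG_S$, so $x_j$ does not act. The state $(g,h)$ reached after $aba'$ therefore has $h\in G_S$. Applying $b'$ must return it to $(1,1)$. The first coordinate gives $g\,\pi_S(b')=1$, so $g\in G_S$. The second then gives $hb'=1$, so $b'\in G_S$.

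\emph{Property (iii).} Let $|T|=t$ and $L=L_{t-1}$. The retractions onto single generators show that $L\ge2^{t-1}\ge t$. The group $G_T$ embeds in a product of at most $t^2$ symmetric groups, each on at most $L^2$ points. Hence $\log|G_T|\le t^2L^2\log(L^2)\le L^6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $T=[n]$, and define
\[
F=\big\{(gG_{T-1},\dots,gG_{T-n}):\ g\in G_T\big\}.
\]
The $q$ elements $g,gx_i,\dots,gx_i^{q-1}$ give words that agree outside coordinate $i$. They differ at coordinate $i$, as is seen by applying $\pi_{\{i\}}$. So $F$ is an $\ell$-pseudo-cube of dimension $n$.

Suppose that two coordinates $i,j$ carry all four patterns of a product of two pairs. Let $g_1,g_2,g_3,g_4$ realize these patterns in cyclic order, where $g_1$ and $g_2$ agree at $j$. Put
\[
a=g_1^{-1}g_2,\qquad b=g_2^{-1}g_3,\qquad a'=g_3^{-1}g_4,\qquad b'=g_4^{-1}g_1 .
\]
Then $a,a'\in G_{T-j}\setminus G_{T-i}$ and $b,b'\in G_{T-i}\setminus G_{T-j}$, and $aba'b'=1$. This contradicts property (ii). Hence $\dn(F)\le1$.

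Each coordinate takes at most $L_n$ values, which we rename as elements of $[L_n]$. By property (iii), $M_t=L_t^{12}$ satisfies $M_t\le2^{M_{t-1}}$. Therefore $\log^*L_n\le n+\log^*\ell+O(1)$. For a large enough integer constant $C$, the choice $n=\log^*k-\log^*\ell-C$ thus gives $L_n\le k$; if this $n$ is not positive, the theorem is trivial. Finally, take the product of $d$ copies of $F$ on disjoint sets of coordinates. It is an $\ell$-pseudo-cube of dimension $dn$, and its Natarajan dimension is at most $d$.
\end{proof}

\end{document}
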